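# Can an Optimizer Replace Commitment? Optimal Cold-Start Escape on the $J_Q$ Continuum for Convex Log-Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The $J_Q$ losses of Lin and Ie (2026) connect expected-reward training ($q=0$) to maximum likelihood ($q=1$). For $q<1$, gradient flow needs time of order $p_0^{-(1-q)}$ to lift a small success probability $p_0$. This leaves open whether a better optimizer makes large $q$ unnecessary. We determine the best worst-case escape time over all optimizers that see average losses and gradients on fresh batches and keep their iterates in a fixed ball. Our tasks have arbitrary dimension, smooth convex log-losses, and a common exact solution within unit distance of the start. Success probabilities are at least $p_0$ within unit distance of that solution. For fixed $q<1$ and every batch size $B$ above a constant times $\log(1/p_0)$, including exact gradients, the optimal number of steps is
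$$p_0^{-(1-q)/2}+p_0^{-(1-q)}/B,$$
up to polylogarithmic factors. Thus plain SGD has the optimal exponent at polylogarithmic batch sizes in this range, large batches with momentum halve the exponent, and no optimizer does better. The upper bound comes from a new accelerated method for the nonconvex $J_Q$ objective. With exact gradients, we also show that the largest tolerable fraction of adversarially corrupted examples is $p_0^{1-q}$, up to polylogarithmic factors. In this setting, lowering $q$ makes training more fragile as well as slower.

## 1 Introduction

A reasoning model is at cold start on a prompt when its probability $P_\theta$ of producing the reference answer is tiny. Lin and Ie (2026) train such models with the loss $(1-P_\theta^{1-q})/(1-q)$, which multiplies each example's policy gradient by $P_\theta^{-q}$. They call $q$ the *commitment*. For one example whose score is bounded above and below, they prove that gradient flow escapes from probability $p_0$ in time $\Theta(p_0^{-(1-q)})$ for fixed $q<1$, and in time $\Theta(\log(1/p_0))$ at $q=1$.

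The case for changing the loss rests on a further claim, which they state without proof: learning rates, momentum and adaptive optimizers cannot achieve the same effect. Their bounds do not settle it. On one example all values of $q$ give the same direction, so normalizing the gradient removes $q$ altogether. Their extension to many examples concerns gradient flow and gradient descent, and it is governed by the easiest example. Nor must a small gradient be uninformative. An optimizer working in exact arithmetic might subtract the contribution of the easy examples and enlarge what remains.

We settle the question for a class of tasks on which maximum likelihood is easy: the log-losses are smooth and convex, and one parameter solves every example. The optimizer may be randomized and has unlimited memory, computation and precision. It sees only batch averages, and its iterates are bounded. Once $B$ exceeds a constant times $\log(1/p_0)$, the optimal dimension-free escape time for fixed $q<1$ is
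$$\widetilde\Theta\Big(p_0^{-(1-q)/2}+\frac{p_0^{-(1-q)}}{B}\Big).\tag{1}$$
With $B=p_0^{-b}$, the best optimizer at commitment $q$ therefore has the exponent that gradient flow has at commitment $q+\min\{b,(1-q)/2\}$. Optimization can cover half of the distance to maximum likelihood. The other half requires changing the loss.

**Contributions.** **(1) A speed limit for all optimizers** (Section 3). We prove the lower bound in (1) on clean data. Its second term also holds for adaptive schedules of $q$, and a bound of the same kind holds for linear sigmoid policies. The condition on $B$ is necessary up to a constant factor. **(2) An optimizer that attains it** (Section 4). Although $J_Q$ is nonconvex, momentum inside small balls finds directions that provably approach the solution. **(3) The breakdown point at cold start** (Section 5). This method tolerates a corrupted fraction $\widetilde\Omega(p_0^{1-q})$. A fraction $9p_0^{1-q}$ can force every exact-gradient optimizer to take time exponential in the dimension.

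## 2 Setup and the Class of Optimizers

Example $i$ has success probability $P_i(\theta)$, marginalized over any latent rationale, and log-loss $f_i=-\log P_i\ge0$, where $\theta\in\mathbb R^d$. A task is a distribution over examples. Any family of nonnegative functions arises in this way, from the model that puts mass $e^{-f_i(\theta)}$ on the reference answer and the rest on another string.

**The objective.** Throughout,
$$a=1-q,\qquad L=\log(1/p_0),\qquad \kappa=p_0^{-(1-q)}=e^{aL}.$$
Let $\psi(u)=(1-e^{-au})/a$, with $\psi(u)=u$ when $a=0$. Writing $J_q$ for $J_Q(\cdot,q)$,
$$J_q=\mathbb E\,\psi(f_i),\qquad \nabla J_q=\mathbb E\big[e^{-af_i}\nabla f_i\big].$$

**Regular tasks.** For $\beta\ge L\ge1$, a task is **$(p_0,\beta)$-regular** if:

1. every $f_i$ is convex and nonnegative on $\mathbb R^d$, with $\beta$-Lipschitz gradient;
2. some $\theta^*$ with $\|\theta^*\|\le1$ has $f_i(\theta^*)=0$ for all $i$;
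3. $P_i(\theta)\ge p_0$ for all $i$ whenever $\|\theta-\theta^*\|\le1$.

The base model is $\theta=0$. Condition 3 covers the whole ball because progress on one example can make another colder. In the regular tasks we construct, the cold examples are already within a constant factor of $p_0$ at the base model.

**Optimizers.** At step $t$ an **optimizer** chooses $\theta_t$ with $\|\theta_t\|\le3$, as any measurable function of a random seed and its past observations. It then observes the averages of $\psi(f_i(\theta_t))$ and of its gradient over $B$ fresh independent examples. For $B=\infty$ it observes $J_q(\theta_t)$ and $\nabla J_q(\theta_t)$ exactly. It knows all the scalar parameters of the problem.

Subject to the bound on the iterates, this includes every learning-rate rule, clipping, normalization, momentum, Adam, and every preconditioner built from batch gradients. It excludes access to individual examples, which would let the optimizer reweight them and so change $q$.

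**Escape time.** For $\varepsilon\in(0,1]$, the escape time is the first $t$ with $J_1(\theta_t)\le\varepsilon$. At that iterate the mean success probability is at least $1-\varepsilon$. The letters $c$ and $K$ denote small and large absolute constants. Tildes hide powers of $L$.

**The SGD baseline.** Convexity and smoothness give
$$\langle\nabla f_i(\theta),\theta-\theta^*\rangle\ge f_i(\theta),\qquad\|\nabla f_i\|^2\le2\beta f_i.\tag{2}$$
So an SGD step of size $1/(2\beta)$ lowers $\|\theta-\theta^*\|^2$ by at least the batch average of $e^{-af_i}f_i/(2\beta)$. Before escape, this average has expectation at least $\varepsilon/(2\beta\kappa)$. SGD started at $0$ therefore has expected escape time at most $1+2\beta\kappa/\varepsilon$. In particular, $q=1$ escapes in $O(\beta/\varepsilon)$ expected steps in every dimension.

## 3 Speed Limits for All Optimizers

**Theorem 3.1** (No optimizer replaces commitment). *Let $\kappa\ge KL^4$ and $K\log\kappa\le B\le\infty$. There is a dimension $d$ such that every optimizer has a $(p_0,L^2)$-regular task with the following property. With probability at least $0.9$, half of the examples satisfy $P_i(\theta_t)\le e^9p_0$ at every step*
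$$t\le c\Big(\frac{\sqrt\kappa}{L}+\frac{\kappa}{L^{5/2}B}\Big).$$
*The second term remains a lower bound if the optimizer adaptively chooses a commitment $q_t\in[0,q]$ at each step. For $B=\infty$, the first term remains a lower bound if the optimizer also sees all derivatives of $J_q$ that exist at $\theta_t$.*

**How a cold example is hidden.** The proof (Appendix A) mixes cold examples with *guards*, which are correctly labeled and almost solved. The cold examples pull along a hidden direction $v$ with strength about $1/\kappa$. The guards have log-loss about $1/\kappa$, and that remainder is slow to remove.

Until it is removed, the guards conceal $v$ in two ways. Their pull along $v$ cancels that of the cold examples exactly in expectation. Their gradients also carry random components of size about $\kappa^{-1/2}$, which hide what is left in a finite batch. The construction achieves both while keeping every log-loss convex and every example solvable by the same parameter.

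**Linear policies.** Sampling noise also hides cold examples in the linear sigmoid model, where no finite parameter solves an example exactly.

**Proposition 3.2** (Sigmoid policies). *Let $\kappa\ge K$, $K\log\kappa\le B<\infty$ and $e^2p_0\le\Delta\le1/2$. In a sufficiently large dimension, every optimizer has a task of the form*
$$P_i(\theta)=\operatorname{sigmoid}(b_i+\langle z_i,\theta\rangle),\qquad b_i\ge-L,\quad\|z_i\|\le3L,$$
*with the following properties. A unit vector attains $P_i\ge1-\Delta$ for all $i$. Yet with probability at least $0.9$, half of the examples satisfy $P_i(\theta_t)\le e^2p_0$ for all $t\le c\Delta^2\kappa^2/(L^4B)$.*

**Very small batches can replace commitment.** If a batch contains no easy example, normalizing its gradient restores the weight of the hard ones.

**Proposition 3.3** (Normalization at small batch sizes). *On a $(p_0,\beta)$-regular task, for every $q\in[0,1]$ and finite $B$, projected normalized SGD needs at most $4\beta^2\varepsilon^{-2B-2}$ updates in expectation to reach a point where at most an $\varepsilon$ fraction of the examples have $f_i>\varepsilon$.*

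*Proof.* Start at $0$. Move a distance $\gamma=\varepsilon^{B+1}/(2\beta)$ against the batch gradient $g$, unless it is zero, and project onto the unit ball. By (2), $\langle g,\theta-\theta^*\rangle\ge0$ always. Before the target is reached, the whole batch has $f_i>\varepsilon$ with probability at least $\varepsilon^B$. In that case $\langle g,\theta-\theta^*\rangle/\|g\|\ge\varepsilon/(2\beta)$, because $\|\nabla f_i\|\le2\beta$. Each update therefore lowers $\|\theta-\theta^*\|^2$ by at least $\gamma^2$ in conditional expectation, and optional stopping gives the claim. ∎

For $\varepsilon=1/4$ and $B\le0.1\log\kappa$, this bound is $O(\beta^2\kappa^{0.28})$. Hence Theorem 3.1 needs a batch size of order $\log\kappa$.

## 4 An Optimizer That Attains the Limit

**Why momentum can work.** Acceleration usually relies on the gradient controlling the gap to the optimal value. For $J_q$ that control is weak, since a cold example contributes a large gap and almost no gradient. Inside a small ball, however, a cold example's loss can barely fall. The gradient then controls the gap to the best value *in the ball* up to a constant, and it also bounds the negative curvature.

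We run Nesterov's iteration inside such a ball and discard its final point. We keep a weighted sum of its gradients. Unless some iterate has escaped, this sum separates the entire ball from $\theta^*$ with high probability.

**Algorithm 1** (Momentum with separating steps). Set
$$r=\frac1{8\beta},\quad w=\frac{\varepsilon}{6\kappa},\quad\Lambda=\Big\lceil\log_2\frac{8\beta}{w}\Big\rceil,\quad\eta=\frac{\min\{B,w^{-1/2}\}}{10^6\beta^3\Lambda},\quad\tau=\eta w,\quad n=\Big\lceil\frac{16\Lambda}{\tau}\Big\rceil,$$
and let $\lambda_t=(1-\tau/16)^{n-t}$. Start from the center $\bar\theta=0$ and repeat the following epoch.

1. Let $\mathcal B$ be the ball of radius $r$ around $\bar\theta$, and put $x_0=z_0=\bar\theta$.
2. For $t=1,\dots,n$, query $y_t=(1-\tau)x_{t-1}+\tau z_{t-1}$ and receive the batch gradient $g_t$. Set
$$z_t=\operatorname{Proj}_{\mathcal B}(z_{t-1}-\eta g_t),\qquad x_t=(1-\tau)x_{t-1}+\tau z_t.$$
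3. Put $G=\sum_{t=1}^n\lambda_tg_t$, and halt if $G=0$. Replace $\bar\theta$ by $\bar\theta-rG/\|G\|$, and halt if $\|\bar\theta\|>2$.

A **$\nu$-corruption** of a task replaces a fraction $\nu$ of the sampling distribution by arbitrary differentiable examples with $\|\nabla f_i\|\le\beta$ on the query ball. Escape is still measured on the clean task.

**Theorem 4.1** (Accelerated escape). *Let $q\in[0,1]$ and $1\le B\le\infty$. On every $(p_0,\beta)$-regular task, with probability at least $0.9$, Algorithm 1 has escape time*
$$O\Big(\beta^5\log^2\frac{2\beta\kappa}{\varepsilon}\cdot\Big(\sqrt{\frac\kappa\varepsilon}+\frac{\kappa}{\varepsilon B}\Big)\Big).$$
*The same holds under any $\nu$-corruption with $\nu\le\varepsilon/(96\beta\kappa)$.*

The proof is in Appendix B. Combining the two theorems gives (1).

**Corollary 4.2** (Optimal escape time). *Fix $q<1$, $\varepsilon=0.1$ and confidence $0.9$. As $p_0\to0$, uniformly over $K\log\kappa\le B\le\infty$, the optimal worst-case escape time over $(p_0,L^2)$-regular tasks of all dimensions is $\widetilde\Theta(\sqrt\kappa+\kappa/B)$.*

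The gradient-flow rate $\kappa$ thus has a meaning that does not depend on the optimizer. For $K\log\kappa\le B\le\sqrt\kappa$, it is the optimal number of *examples processed*, up to powers of $L$. Batches larger than $\sqrt\kappa$ do not improve the exponent of the number of steps.

## 5 Corrupted Supervision at Cold Start

Lin and Ie (2026) show that low $q$ is slow to fit a flipped label once the model favors the correct one. With adversarial corruption and a cold start, the dependence on $q$ reverses.

**Theorem 5.1** (Breakdown at cold start). *Let $\kappa\ge18$, $9/\kappa\le\nu\le1/2$, $B=\infty$ and $d\ge2$. Every optimizer has a $(p_0,L^2)$-regular task and a $\nu$-corruption of it with the following property. With probability at least $0.9$, every clean example satisfies $P_i(\theta_t)\le5p_0$ for all $t\le\frac1{10}\exp(d/(18L^2))$. The corrupted log-loss is convex, and the optimizer may see derivatives of all orders.*

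*Proof.* Let $h$ be the one-sided Huber function
$$h(u)=0\ \ (u\le0),\qquad h(u)=u^2/2\ \ (0\le u\le1),\qquad h(u)=u-\tfrac12\ \ (u\ge1).\tag{3}$$
Draw a uniform unit vector $v$ and write $\omega=\langle v,\theta\rangle$. The clean task has the single log-loss $f=h(L(1-\omega))$, and it is regular with $\theta^*=v$. For $\omega\le1/L$ we have $f=L(1-\omega)-1/2\ge L-3/2$. There $e^{-f}\le5p_0$ and $e^{-af}\le4.5/\kappa\le\nu/2$.

On this half-space, give the corrupted example the log-loss
$$\tilde f=-\frac1a\log\Big(1-\frac{1-\nu}{\nu}e^{-af}\Big).$$
It is nonnegative, increasing and convex in $\omega$, with slope at most $L$. Extend it by its tangent line for $\omega>1/L$.

On the half-space, $(1-\nu)e^{-af}+\nu e^{-a\tilde f}=\nu$. So the corrupted objective equals a constant that does not depend on $v$. Consider the iterates produced in response to this constant function. By the standard bound on spherical caps, each has $\omega\ge1/L$ with probability at most $\exp(-d/(18L^2))$. The true run agrees with this one until that first happens. A union bound and averaging over $v$ finish the proof. ∎

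Take $\beta=L^2$ and $\varepsilon=0.1$. With exact gradients, the largest corruption level that permits a dimension-free escape time lies between $p_0^{1-q}/(960L^2)$ and $9p_0^{1-q}$. At $q=1$, Theorem 4.1 tolerates a fraction $1/(960L^2)$. The failure at low $q$ is a failure of search, since $\theta^*$ still has corrupted loss at most $\nu/(1-q)$.

## 6 Related Work

The closest work is Lin and Ie (2026), from which we take the objective and the question. For observed labels the loss is generalized cross-entropy (Zhang and Sabuncu, 2018). Tajwar et al. (2026) and Heckel et al. (2026) study other ways to upweight hard prompts, and Ge et al. (2026) interpret GRPO's normalization as an adaptive step size. He et al. (2026) show that a fixed sampled update can permanently lose solvable prompts, and they leave optimizers with memory aside. Mousavi-Hosseini and Erdogdu (2026) prove lower bounds for learning from outcome rewards, where the obstacle is that successes are rarely sampled. Our per-example gradients are exact, and the obstacle is averaging.

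Our lower bound uses the chain of Nesterov (2004), with the dead zones and random directions that Woodworth and Srebro (2016) use against randomized algorithms. The expression in (1) is also the complexity of minimizing a smooth convex interpolating objective to accuracy $1/\kappa$ (Woodworth and Srebro, 2021). Neither half of that result gives ours. Our objective is nonconvex, and our lower bound rules out even constant accuracy on tasks that per-example access solves quickly.

The inner loop of Algorithm 1 is the accelerated stochastic iteration of Lan (2012) with constant parameters. The outer step follows the separation idea of Solodov and Svaiter (1999), and optimization through small balls appears in Carmon et al. (2020). On the unit ball around $\theta^*$, $J_q$ is quasar-convex with parameter about $1/\kappa$. The general accelerated rate for such functions (Hinder et al., 2020) is linear in $\kappa$ up to logarithms, and Theorem 4.1 improves it to $\sqrt\kappa$ for $J_q$. Proposition 3.3 is the usual argument for normalized descent; see Hazan et al. (2015).

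## 7 Conclusion

On regular tasks with batches of at least logarithmic size, an optimizer can halve the cold-start exponent of $J_Q$ and can do no more. The halving requires a batch size of about $p_0^{-(1-q)/2}$ or larger. With exact gradients, the scale $p_0^{1-q}$ also sets the tolerable level of adversarial corruption. Appendix C discusses the scope of these results.

## References

- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- C. Ge, C. H. Yin, H. Liang, and J. Zhang. Why GRPO needs normalization: A local-curvature perspective on adaptive gradients. arXiv:2601.23135, 2026.
- E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.
- Y. He, K. Li, Q. Li, and L. Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.
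- R. Heckel, M. Soltanolkotabi, and C. Thrampoulidis. Asymmetric prompt weighting for reinforcement learning with verifiable rewards. arXiv:2602.11128, 2026.
- O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
- G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.
- C.-C. Lin and E. Ie. How fast should a model commit to supervision? Training reasoning models on the $J_Q$ loss continuum. arXiv:2604.25907, 2026.
- A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6, 1999.
- F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
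- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
- Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

## A Proofs for Section 3: Speed Limits

Below, $o(1)$ refers to $D\to\infty$ with all other parameters fixed. It is uniform over optimizers.

### A.1 A direction behind Gaussian noise

**Lemma A.1.** *Let $v\sim\mathcal N(0,I_D/D)$. An observer starts with information independent of $v$. In each round $t=1,\dots,T$:*

1. *it chooses $x_t$ with $\|x_t\|\le3$ and learns $\langle v,x_t\rangle$;*
2. *it learns further data, conditionally independent of $v$ given what it knows, after which numbers $A_t\in\mathbb R$ and $\sigma_t\ge0$ are determined;*
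3. *it learns the projection of $A_tv+\sigma_t\xi_t$ onto $x_t^\perp$, where $\xi_t\sim\mathcal N(0,I_D/D)$ is fresh.*

*Put $S_t=\sum_{t'\le t}A_{t'}^2/\sigma_{t'}^2$, with $0/0=0$, and $S_*=1/(3600L^2)$. Then*
$$\Pr\big[\exists\,t\le T:\ \langle v,x_t\rangle>1/L\ \text{ and }\ S_{t-1}\le S_*\big]\le0.01+o(1).$$

*Proof.* End the game just before any observation of type 3 that would make $S_t>S_*$. This does not change the event.

The posterior of $v$ is always Gaussian. Its covariance is zero on the span of the chosen vectors. On the orthogonal complement it is $1/(D(1+S))$ times the identity, where $S\le S_*$ is the sum accumulated so far. The posterior means $m_t$ form a martingale, and
$$\mathbb E\|m_T\|^2\le1-\frac{1-T/D}{1+S_*}\le S_*+T/D.$$
By Doob's inequality, $\max_t\|m_t\|>1/(6L)$ has probability at most $36L^2(S_*+T/D)=0.01+o(1)$. Otherwise $\langle m_{t-1},x_t\rangle\le1/(2L)$ in every round. Finally, $\langle v-m_{t-1},x_t\rangle$ is conditionally centered with variance at most $9/D$. So it exceeds $1/(2L)$ in some round with probability $o(1)$. ∎

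### A.2 The hard tasks

Put $\delta=e^9L/\kappa$. For large $K$, the hypothesis $\kappa\ge KL^4$ implies $L\ge40$, $1/a\le L$ and $L\delta\le1$. Choose positive integers $N,k$ with
$$Nk^2\le\frac1{128L\delta},\qquad\text{and set}\quad\alpha=(LNk)^{-1/2}.\tag{4}$$

The parameter consists of a block $\theta^0$ and blocks $\theta^{j,l}$ for $1\le j\le N$ and $1\le l\le k$, each in $\mathbb R^D$. Independently draw $v\sim\mathcal N(0,I_D/D)$ and uniform unit vectors $u_{j,l}$. Write
$$\omega=\langle v,\theta^0\rangle,\qquad s_{j,l}=\langle u_{j,l},\theta^{j,l}\rangle,\qquad s_{j,0}=\alpha.$$

**Chains.** For a chain index $j$ and a *mask* $g\in\mathbb R^D$, define
$$Q_{j,g}(\theta)=\frac12\sum_{l=1}^k(e_l)_+^2,\qquad e_l=s_{j,l-1}-s_{j,l}-\frac{\alpha}{2k}+\frac{\langle g,\theta^0\rangle}{\sqrt k}.$$
We call the $l$-th summand link $l$.

**The cold part.** With $h$ from (3) and $L'=L-5$, let $H(\omega)=h\big(L'(1-2/L-\omega)\big)$ and $\chi=e^{-aH}$. For $\omega\le1/L$, the function $H$ is affine with slope $-L'$, and
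$$H\ge L-9,\qquad L\chi\le\delta.\tag{5}$$

**The cancelling part.** Let $Z=e^{2a\delta}+\chi(1/L)$. Define
$$\varphi(\omega)=-\frac1a\log\big(Z-\chi(\omega)\big)\quad\text{for }\omega\le1/L,$$
and extend $\varphi$ by its tangent line. On $\omega\le1/L$ we have $Z-\chi\ge1$, $\varphi'=L'\chi/(Z-\chi)$ and $\varphi''=aL'\varphi'+a\varphi'^2$. So $\varphi$ is convex, and
$$0<\varphi'\le\delta,\qquad\varphi''\le2,\qquad\varphi(1/L)=-2\delta,\qquad\varphi>-2\delta-\frac{\chi(1/L)}a\ge-3\delta.\tag{6}$$
Let $R(s)$ equal $0$ for $s\le-\delta$, $(s+\delta)^2/(4\delta)$ for $|s|\le\delta$, and $s$ for $s\ge\delta$. It is convex, nondecreasing and $1$-Lipschitz.

**Examples.** Call $v$ admissible if $\big|\|v\|-1\big|\le1/L$. Call $g$ admissible if $\|g\|\le2$ and $|\langle g,v\rangle|\le\|v\|\alpha/(2\sqrt k)$.

An example has a uniform index $j$ and a mask $g\sim\mathcal N(0,I_D/D)$ conditioned on being admissible. When $B=\infty$ we take $g=0$ instead. An independent fair coin gives the example one of two log-losses:
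$$f^{\rm cold}=Q_{j,g}+H(\omega),\qquad f^{\rm guard}=R\big(Q_{j,g}+\varphi(\omega)\big).$$

**Lemma A.2.** *For admissible $v$, this task is $(p_0,L^2)$-regular.*

*Proof.* Both losses are convex and nonnegative. Let $\theta^*$ have blocks $(1-1/L)v/\|v\|$ and $\alpha u_{j,l}$. Then $\|\theta^*\|^2=(1-1/L)^2+1/L\le1$. At $\theta^*$ every $e_l\le0$, and $1-2/L\le\omega\le1$. So $Q=H=0$ and $\varphi\le-\delta$ there, and both losses vanish.

The linear part of $\theta\mapsto(e_l)_l$ has norm at most $\sqrt8$. Hence $Q$ is $8$-smooth, $\|\nabla Q\|^2\le16Q$, and
$$Q(\theta)\le4\|\theta-\theta^*\|^2.\tag{7}$$
Since $L'\|v\|\le L-4$, the cold loss has smoothness at most $8+(L-4)^2\le L^2$. On the unit ball around $\theta^*$ it is at most $4+(L-4)=L$.

For the guard, $R''\le1/(2\delta)$, and $R''$ vanishes unless $|Q+\varphi|\le\delta$. In that region (6) gives $Q\le4\delta$, so
$$\|\nabla(Q+\varphi)\|^2\le(8\sqrt\delta+2\delta)^2\le100\delta.$$
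The guard's gradient is locally Lipschitz, and its derivative has norm at most $50+8+8=66\le L^2$ almost everywhere. It follows that the guard's loss is at most $33\le L$ on the unit ball around $\theta^*$. ∎

**Exact cancellation.** Suppose $\omega\le1/L$ and $Q\ge4\delta$. By (6), $Q+\varphi>\delta$, so $R$ acts as the identity, and
$$e^{-af^{\rm cold}}=e^{-aQ}\chi(\omega),\qquad e^{-af^{\rm guard}}=e^{-aQ}\big(Z-\chi(\omega)\big).\tag{8}$$

### A.3 Proof of Theorem 3.1

We use two choices of parameters, both satisfying (4). Here $c_1$ is a small absolute constant.

- **Case I:** $N=1$ and $k=T=\lfloor(128L\delta)^{-1/2}\rfloor$, so $T=\Theta(\sqrt\kappa/L)$.
- **Case II** ($B<\infty$): $k=1$, $N=\lfloor c_1/(\delta L^{3/2})\rfloor$ and $T=\lfloor N/(2B)\rfloor$, so $N=\Theta(\kappa/L^{5/2})$.

In each case we show that $\omega(\theta_t)\le1/L$ for all $t\le T$, with probability at least $0.97-o(1)$ over the task and the run. By (5), the cold examples then have $P_i\le e^9p_0$. Averaging gives a fixed admissible task, and the case with the larger $T$ gives the theorem.

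Assume first that $B<\infty$. We may draw the masks without conditioning. Indeed, $v$ and all $TB$ masks are admissible with probability $1-o(1)$, and the two experiments can be coupled to agree on that event.

**Step 1: a chain advances by at most one link per visit.** Let $n_j(t)$ count the steps before $t$ whose batch contains index $j$. We claim that with probability $1-o(1)$, for all $t\le T$, all $j$, all $l>n_j(t)$ and all masks drawn at step $t$,
$$|s_{j,l}(\theta_t)|\le\frac{\alpha}{8k},\qquad\frac{|\langle g,\theta_t^0\rangle|}{\sqrt k}\le\frac{\alpha}{8k}.\tag{9}$$

Consider a comparison run in which, at step $t$, chain $j$ keeps only its first $n_j(t)+1$ links. Given the batch indices, the iterate $\theta_t$ of this run is independent of the vectors $u_{j,l}$ and $g$ that occur in (9). So Chebyshev's inequality and a union bound give (9) in the comparison run. Under (9), every omitted link has $e_l\le-\alpha/(8k)$ and vanishes near $\theta_t$. By induction the two runs coincide, which proves the claim.

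Call an example drawn at step $t$ *open* if $n_j(t)<k$. For an open example, (9) and (4) give
$$\sum_le_l\ge\frac\alpha4,\qquad Q\ge\frac{\alpha^2}{32k}\ge4\delta.\tag{10}$$

**Step 2: every batch has many open guards.** In Case I all examples are open. In Case II at most $N/2$ indices are ever used. Given the past, the examples of a batch are therefore independently open guards with probability at least $1/4$ each. By Hoeffding's inequality, every batch has at least $B/8$ open guards, except with probability $Te^{-B/32}\le0.01$.

**Step 3: the optimizer is an observer as in Lemma A.1.** Give it all the $u_{j,l}$ in advance, and put $x_t=\theta_t^0$. At step $t$, reveal $\langle v,x_t\rangle$, then the types and indices of the batch, and then the numbers $\langle g_i,x_t\rangle$. These determine the loss values and the gradient outside block $0$.

In block $0$, the sum of the example gradients has the form
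$$A_tv+\sum_{i=1}^B\mu_ig_i,$$
where $A_t$ and the $\mu_i$ are also determined by the revealed data. Its component along $x_t$ is known. The projections of the $g_i$ onto $x_t^\perp$ are Gaussian and independent of $v$ and of everything revealed. So the rest of the observation is of type 3, with $\sigma_t^2=\sum_i\mu_i^2$.

**Step 4: the accumulated signal is small.** Work on the events above, and consider steps with $\omega(\theta_t)\le1/L$. By (7), an open guard has log-loss at most $Q\le64$. By (10), its coefficient is
$$\mu_i=e^{-af_i}\frac1{\sqrt k}\sum_l(e_l)_+\ge\frac{e^{-64}\alpha}{4\sqrt k}.$$
Hence $\sigma_t^2\ge B/(K_1LNk^2)$ for an absolute constant $K_1$. By (5) and (6), each example contributes at most $\delta$ to $A_t$ in absolute value.

In Case II, summing over these steps gives
$$\sum_t\frac{A_t^2}{\sigma_t^2}\le K_1TB\delta^2LN\le K_1LN^2\delta^2\le\frac{K_1c_1^2}{L^2}\le S_*$$
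for small $c_1$.

In Case I, (8) and (10) give
$$A_t=L'\chi(\omega(\theta_t))\sum_{i=1}^B\epsilon_ie^{-aQ_i(\theta_t)},$$
where $Q_i$ is the chain function of example $i$, and $\epsilon_i$ is $+1$ for a guard and $-1$ for a cold example. The signs are independent of one another, of $\theta_t$ and of the $Q_i$. So the right side, multiplied by the indicator of $\omega(\theta_t)\le1/L$, has unconditional second moment at most $B\delta^2$. By Markov's inequality, outside an event of probability $0.01$,
$$\sum_t\frac{A_t^2}{\sigma_t^2}\le100K_1Lk^3\delta^2\le K_1k\delta\le\frac{K_1e^{9/2}}{\sqrt\kappa}\le S_*.$$

In either case, a first step $t$ with $\omega(\theta_t)>1/L$ would have $S_{t-1}\le S_*$. Lemma A.1 bounds the probability of this by $0.01+o(1)$. The total failure probability is at most $0.03+o(1)$.

**Schedules.** Case II did not use (8). Replace $a$ in the observations by any $a_t\in[a,1]$. The weights of the cold examples can only fall, and those of open guards remain in $[e^{-64},1]$. So the same proof applies.

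**Exact gradients.** Let $B=\infty$ and use Case I with $g=0$. In a comparison run, answer step $t$ using the function $\big(1-\frac Z2e^{-aQ^{(t)}}\big)/a$, where $Q^{(t)}$ keeps the first $t$ links. Then $\theta_t$ is independent of $v$ and of $u_{1,t},\dots,u_{1,k}$. With probability $1-o(1)$, both (9) and $\omega(\theta_t)<1/L$ hold for all $t\le T$. By (8) and (10), the function used then equals $J_q$ in a neighborhood of $\theta_t$. The two runs coincide, whichever derivatives the optimizer sees. ∎

### A.4 Proof of Proposition 3.2

Take $d=D$, an admissible Gaussian $v$, and $\theta^*=v/\|v\|$. Half of the examples have logit $-L+2L\langle v,\theta\rangle$. The others have logit $1+\log(1/\Delta)+\langle g,\theta\rangle$, where $g\sim\mathcal N(0,I_D/D)$ is conditioned on $\|g\|\le2$ and $|\langle g,\theta^*\rangle|\le1$. At $\theta^*$ their failure probabilities are at most $e^2p_0$ and $\Delta$, respectively.

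As before, we may drop the conditioning at a cost of $o(1)$, and Step 3 applies. Let $T\le\kappa^2$. With probability $0.99-o(1)$, every batch has at least $B/8$ examples of the second kind, and all of them satisfy $|\langle g,\theta_t\rangle|\le1$. Each has $|\mu_i|=P_i^a(1-P_i)\ge\Delta/(4e^2)$.

While $\langle v,\theta_t\rangle\le1/L$, examples of the first kind have $P_i\le e^2p_0$, and $|A_t|\le2e^2LB/\kappa$. The accumulated sum is therefore $O\big(TBL^2/(\Delta^2\kappa^2)\big)$. This is at most $S_*$ for $T\le c\Delta^2\kappa^2/(L^4B)$. Lemma A.1 and averaging over $v$ finish the proof. ∎

## B Proof for Section 4: Accelerated Escape

We prove Theorem 4.1 with corruption, so $\nu\le w/(16\beta)$. Taking expectations over the clean task, define
$$F=(1-\nu)\,\mathbb E\,\psi(f_i),\qquad W=(1-\nu)\,\mathbb E\big[e^{-af_i}f_i\big].$$

Fix an epoch whose center satisfies $\|\bar\theta-\theta^*\|\le1$. On its ball $\mathcal B$ we have $\|\theta-\theta^*\|\le2$, $\|\nabla f_i\|\le2\beta$ and $f_i\le L+1$. Each $f_i$ varies by at most $1/2$ on $\mathcal B$. Consequently, for $y\in\mathcal B$,
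$$W(y)\le2\beta,\qquad\text{and}\quad W(y)\ge w\ \text{ whenever }J_1(y)>\varepsilon.\tag{11}$$

### B.1 Geometry inside a small ball

**Lemma B.1.** *For $x,y\in\mathcal B$:*

1. $\langle\nabla F(y),y-\theta^*\rangle\ge W(y)$ *and* $\|\nabla F(y)\|^2\le2\beta W(y)$;
2. $-2\beta W(y)\|x-y\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac\beta2\|x-y\|^2$;
3. $F(y)-\min_{\mathcal B}F\le eW(y)$.

*Proof.* Part 1 follows from (2) and Jensen's inequality.

The upper bound in part 2 holds because $\psi$ is concave, $0<\psi'\le1$ on $[0,\infty)$, and $f_i$ is $\beta$-smooth. For the lower bound, put $s=\langle\nabla f_i(y),x-y\rangle$, so that $|s|\le1$. Since $f_i$ is convex and $\psi$ is increasing on $\mathbb R$,
$$\psi(f_i(x))-\psi(f_i(y))\ge\psi(f_i(y)+s)-\psi(f_i(y))=e^{-af_i(y)}\psi(s)\ge e^{-af_i(y)}(s-s^2).$$
Now use $s^2\le2\beta f_i(y)\|x-y\|^2$ and average.

For part 3, note that $f_i(x)\ge\max\{0,f_i(y)-1\}$. Integrating $\psi'$ gives $\psi(f_i(y))-\psi(f_i(x))\le e\cdot e^{-af_i(y)}f_i(y)$. ∎

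### B.2 Proof of Theorem 4.1

Suppose that no query of the epoch escapes. By (11), $W_t:=W(y_t)$ lies in $[w,2\beta]$. Write
$$g_t=\nabla F(y_t)+b_t+\xi_t,$$
where $b_t$ is the mean contribution of the corrupted examples and $\xi_t$ is conditionally centered. Whenever $W_t\ge w$,
$$\|b_t\|\le\nu\beta\le\frac{W_t}{16},\qquad\mathbb E_{t-1}\|\xi_t\|^2\le\frac{2\beta W_t+\nu\beta^2}{B}\le\frac{3\beta W_t}{B}.\tag{12}$$
The parameters satisfy $\beta\tau\eta\le1/2$ and $\tau\le10^{-6}\sqrt w$. In particular,
$$\max\big\{2\tau r\sqrt{2\beta W_t},\ \ 2\beta\tau^2r^2,\ \ 8\beta\tau r^2W_t\big\}\le\frac{W_t}{16}.\tag{13}$$

**Step 1: one iteration.** Let $d_t=z_t-z_{t-1}$. Then
$$x_t-y_t=\tau d_t,\qquad\|y_t-x_{t-1}\|\le2\tau r,\qquad x_t-x_{t-1}=\tau(z_t-x_{t-1}).$$
Apply Lemma B.1(2) around $y_t$, using its upper bound at $x_t$ and its lower bound at $x_{t-1}$:
$$\frac{F(x_t)-F(x_{t-1})}{\tau}\le\langle\nabla F(y_t),z_t-x_{t-1}\rangle+\frac{\beta\tau}2\|d_t\|^2+8\beta\tau r^2W_t.$$
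Split $z_t-x_{t-1}=(z_t-\theta^*)-(y_t-\theta^*)+(y_t-x_{t-1})$. Lemma B.1(1), (13) and $\beta\tau\eta\le1/2$ give
$$\langle\nabla F(y_t),z_t-\theta^*\rangle\ge\frac78W_t+\frac{F(x_t)-F(x_{t-1})}{\tau}-\frac{\|d_t\|^2}{4\eta}.$$
By (12) and Young's inequality,
$$\langle b_t+\xi_t,z_t-\theta^*\rangle\ge-\frac{W_t}8+\langle\xi_t,z_{t-1}-\theta^*\rangle-\eta\|\xi_t\|^2-\frac{\|d_t\|^2}{4\eta}.$$
For every $u\in\mathcal B$, optimality of the projection gives
$$\langle g_t,u-z_t\rangle\ge\frac{\|z_t-u\|^2-\|z_{t-1}-u\|^2+\|d_t\|^2}{2\eta}.$$
Adding these three inequalities, we obtain
$$\langle g_t,u-\theta^*\rangle\ge\frac34W_t+E_t-E_{t-1}+\langle\xi_t,z_{t-1}-\theta^*\rangle-\eta\|\xi_t\|^2,\tag{14}$$
where
$$E_t=\frac{F(x_t)-\min_{\mathcal B}F}{\tau}+\frac{\|z_t-u\|^2}{2\eta}\ge0.$$

**Step 2: the weighted sum.** Lemma B.1 and (13) give $F(x_{t-1})-\min_{\mathcal B}F\le(e+1/8)W_t$. Also $\tau\|z_{t-1}-u\|^2/(2\eta)\le2r^2w\le W_t$. Hence
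$$\tau E_{t-1}\le4W_t.\tag{15}$$

Let $S=\sum_{t=1}^n\lambda_tW_t$. We have $\lambda_0\le e^{-\Lambda}\le w/(8\beta)$ and $\sum_{t=1}^n\lambda_t=16(1-\lambda_0)/\tau$. Therefore
$$8w/\tau\le S\le32\beta/\tau.\tag{16}$$
By (15) and (16), $\lambda_0E_0\le w/\tau\le S/8$. Since $\lambda_t-\lambda_{t-1}=\tau\lambda_t/16$, summation by parts yields
$$\sum_t\lambda_t(E_t-E_{t-1})=E_n-\lambda_0E_0-\frac\tau{16}\sum_t\lambda_tE_{t-1}\ge-\frac38S.$$
Summing (14) with weights $\lambda_t$ now gives, simultaneously for all $u\in\mathcal B$,
$$\langle G,u-\theta^*\rangle\ge\frac38S+M-X,\tag{17}$$
where $M=\sum_t\lambda_t\langle\xi_t,z_{t-1}-\theta^*\rangle$ and $X=\eta\sum_t\lambda_t\|\xi_t\|^2$.

**Step 3: sampling error.** Call the epoch *bad* if no query escapes and $\max\{|M|,X\}>S/8$. For $B=\infty$ no epoch is bad.

For finite $B$, put $s_j=2^j\cdot8w/\tau=2^j\cdot8/\eta$ for $1\le j\le\Lambda$. By (16), the intervals $[s_j/2,s_j]$ cover the range of $S$. Fix $j$, and stop the sums defining $M$ and $X$ before the first $t$ with $W_t<w$ or $\sum_{t'\le t}\lambda_{t'}W_{t'}>s_j$. This rule is predictable, because $W_t$ is determined before batch $t$ is drawn. By (12), the stopped sums satisfy
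$$\mathbb EX\le\frac{3\beta\eta s_j}{B},\qquad\mathbb EM^2\le\frac{12\beta s_j}{B}.$$

In a bad epoch with $S\in[s_j/2,s_j]$, no stopping occurs and $\max\{|M|,X\}>s_j/16$. By Markov's and Chebyshev's inequalities, the conditional probability of a bad epoch is at most
$$\sum_{j=1}^\Lambda\Big(\frac{48\beta\eta}{B}+\frac{3072\beta}{Bs_j}\Big)\le\frac{432\Lambda\beta\eta}{B}\le\frac{432}{10^6\beta^2}.$$

**Step 4: counting epochs.** Suppose no query escapes and the epoch is not bad. Then (17) gives $\langle G,u-\theta^*\rangle>0$ on all of $\mathcal B$, so $G\ne0$. Take $u$ to be the new center $\bar\theta^+=\bar\theta-rG/\|G\|$. Then $\langle\bar\theta-\bar\theta^+,\bar\theta^+-\theta^*\rangle>0$, and so
$$\|\bar\theta^+-\theta^*\|^2\le\|\bar\theta-\theta^*\|^2-r^2.$$
The new center is again within unit distance of $\theta^*$, and the algorithm does not halt.

This decrease cannot occur $\lfloor64\beta^2\rfloor+1\le65\beta^2$ times in a row. Within that many epochs, either a query escapes or a first bad epoch occurs. The latter has probability at most $65\cdot432/10^6<0.1$. The number of queries is at most
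$$65\beta^2n=O\Big(\beta^5\Lambda^2\max\Big\{\frac1{Bw},\frac1{\sqrt w}\Big\}\Big),$$
which is the stated bound. ∎

## C Limitations and Future Directions

**Limitations.** The bounds match in their power of $p_0$. Their logarithmic factors and constants are far apart, so they do not predict step counts for a particular language model. The lower bounds are worst-case results on constructed tasks in high dimension. At finite $B$ they do not cover methods that evaluate one batch repeatedly, and they never cover methods that use per-example statistics. Theorem 4.1 needs convex log-losses, which marginalizing over rationales need not preserve. It guarantees that a good iterate is visited, and selecting that iterate requires a separate evaluation. All results assume exact per-example gradients.

**Future directions.** It remains open how the optimal exponent changes when the per-example gradients are estimated from finitely many rationales. Another open case is the exact escape time for batch sizes between a constant and $\log\kappa$, where normalization loses its power to replace commitment.
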